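\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}

\title{A Square-Root Law for the Randomized Greedy Double Block Extended Kaczmarz Algorithm, and a Reweighted Variant with Linear Block Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Randomized Greedy Double Block Extended Kaczmarz (RGDBEK) algorithm solves least-squares problems by sampling a fraction $\eta$ of the columns and rows with probabilities proportional to squared residuals. Its convergence factor was stated to be $1-\kappa^{-2}$, where $\kappa$ is the condition number. We show that this statement is false and determine the correct worst-case rate. For every matrix of rank $\rho$ without zero rows or columns, we prove mean-square convergence with factor $1-\kappa^{-2}/(1+\sqrt{\rho/\eta})$. No assumption on the blocks is needed, and $\kappa$ may be replaced by its value after the best column or row scaling. For independent draws and fixed $\kappa,\eta$, the best possible per-iteration factor for the residual is $1-(2+o(1))\kappa^{-2}\sqrt{\eta/\rho}$ as $\rho\to\infty$. For $\kappa\ge1300$, $\rho\ge4$ and $\eta\le1/4$, a single matrix attains this order of rate for all time, with or without replacement. We then propose a reweighted selection of $s$ out of $d$ columns or rows. With about $\log_2d$ residual evaluations per block, it reduces the error by a constant factor in $O(\kappa_*^2(1+\rho/s))$ iterations. Here $\kappa_*$ is the optimally scaled condition number, and the scaling is never computed.
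\end{abstract}

\section{Introduction}
Linear systems
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
that come from tomography, imaging or data fitting are often inconsistent and too large to factorize. The goal is then to approximate $x^\star=A^\dagger b$, whose residual is $\rr=b-Ax^\star$, by an iteration that solves only small subproblems. We assume throughout that $A$ has no zero row or column. We write $\rho$ for its rank, $\sigma_{\min}$ for its smallest nonzero singular value, and $\kappa(A)=\|A\|/\sigma_{\min}$. Unmarked norms are Euclidean or spectral.

The \textit{Kaczmarz algorithm}~\cite{K} enforces one equation at a time. Strohmer and Vershynin~\cite{SV} obtained the factor $1-\sigma_{\min}^2/\|A\|_F^2$ for the \textit{Randomized Kaczmarz (RK)} method, which samples rows by their squared norms. Zouzias and Freris~\cite{ZF} treated inconsistent systems with the \textit{Randomized Extended Kaczmarz (REK)} method, whose analysis was refined by Du~\cite{Du}. Needell et al.~\cite{NZZ} introduced the \textit{Randomized Double Block Kaczmarz (RDBK)} method, whose updates are
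\begin{equation}\label{eq:update}
z_{k+1}=z_k-A_{\mathcal U_k}A_{\mathcal U_k}^\dagger z_k,\qquad
x_{k+1}=x_k+(A^{\mathcal J_k})^\dagger\big(b^{\mathcal J_k}-z_{k+1}^{\mathcal J_k}-A^{\mathcal J_k}x_k\big),
\end{equation}
for a column block $\mathcal U_k$ and a row block $\mathcal J_k$.

When the sampling does not depend on the iterate, the effect of the block size is well studied. Necoara~\cite{N} and Moorman et al.~\cite{MTMN} quantified it for averaged updates. Derezi\'nski et al.~\cite{DNRY} obtained faster rates after a randomized Hadamard transform, and Goldshlager et al.~\cite{GHL} analyzed uniform blocks without preprocessing. Dai et al.~\cite{DSP} optimized the sampling probabilities by semidefinite programming. Recently, Xie and Yang~\cite{XY} derived scale-invariant bounds for general static block distributions.

Residual-based sampling includes the \textit{Greedy Randomized Kaczmarz (GRK)} method of Bai and Wu~\cite{BW}, the adaptive rules of Gower et al.~\cite{GMMN}, and the weighted rule of Steinerberger~\cite{St}. These draw one row, or one member of a prescribed list of sketches, per step. Panchal and Behera~\cite{PB} proposed the \textit{Randomized Greedy Double Block Extended Kaczmarz (RGDBEK)} algorithm, which fills both blocks in \eqref{eq:update} with many residual-weighted draws. Assuming $\sigma_{\min}(A^{\mathcal J})\ge\nu>0$ for all row blocks, their Theorem~2.4 states that
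\begin{equation}\label{eq:claim}
\E\|z_k-\rr\|^2\le\gamma^k\|z_0-\rr\|^2,\qquad
\E\|x_k-x^\star\|^2\le\gamma^k\|x_0-x^\star\|^2+\frac{2\gamma^{k/2}\|z_0-\rr\|^2}{\nu^2(1-\sqrt\gamma)},
\end{equation}
with $\gamma=1-\kappa(A)^{-2}$. (Their formula contains a further constant. It is a maximum of ratios $\|X^\top X\|/\|X\|^2$ and hence equals $1$.) A parameter like $\nu$ also appears in the later analysis of a threshold-based tensor method by Mabiala and Tondji~\cite{MT}.

However, \eqref{eq:claim} is false. For $A=I_n$ and $b=(1,\dots,1)^\top$ it predicts $z_1=0$, whereas any block of $s<n$ columns leaves $\|z_1\|^2=n-s$. To our knowledge, the true worst-case rate of RGDBEK has not been determined. Our contributions are the following.
\begin{enumerate}
\item A convergence theorem for the unmodified algorithm with factor $1-\kappa(A)^{-2}/(1+\sqrt{\rho/\eta})$, where $\eta$ is the sampled fraction. It needs no $\nu$, allows the best rescaling of $A$, and bounds the squared solution error by $O(k^2\gamma^k)$ instead of $O(\gamma^{k/2})$. It also gives a second factor which, for normalized matrices of large norm, is smaller than the one stated in \eqref{eq:claim}.
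\item Matching lower bounds, which show that the loss of $\sqrt{\rho/\eta}$ is unavoidable. For independent draws we find the exact leading constant of the per-iteration factor as $\rho\to\infty$. For $\kappa\ge1300$, $\rho\ge4$ and $\eta\le1/4$, we match the long-run rate up to an absolute constant.
\item A reweighted selection rule that removes this loss. With logarithmically many residual evaluations per block, its guaranteed rate is linear in the block size up to the rank and is governed by the optimally scaled condition number.
\end{enumerate}

Section~\ref{sec:conv} analyzes RGDBEK and Section~\ref{sec:sharp} proves the lower bounds. Section~\ref{sec:new} presents the reweighted algorithm, and Section~\ref{sec:end} concludes.

\section{Convergence of RGDBEK}\label{sec:conv}
Algorithm~\ref{alg:rgdbek} recalls the method. Here $A_{(j)}$ is the $j$th column and $A^{(i)}$ is the $i$th row.

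\begin{algorithm}[ht]
\caption{RGDBEK Algorithm \cite{PB}}\label{alg:rgdbek}
\begin{algorithmic}[1]
\State \textbf{Input:} $A$, $b$, $\eta\in(0,1)$, $z_0=b$, $x_0\in\range(A^\top)$ (by default $x_0=0$)
\For{$k=0,1,\dots$}
\State Form $\mathcal U_k$ from $\lceil\eta n\rceil$ draws with weights $|A_{(j)}^\top z_k|^2/\|A_{(j)}\|^2$
\State Compute $z_{k+1}$ by \eqref{eq:update}
\State Form $\mathcal J_k$ from $\lceil\eta m\rceil$ draws with weights $|b^{(i)}-z_{k+1}^{(i)}-A^{(i)}x_k|^2/\|A^{(i)}\|^2$
\State Compute $x_{k+1}$ by \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The draws may be \emph{independent}, with repetitions merged, or successive \emph{without replacement}. In both cases an available index is drawn with probability proportional to its weight. If no positive weight remains, the block is completed arbitrarily. Our results cover both schemes unless we say otherwise. Lemma~2.2 of \cite{PB} uses a different law, in which a block has probability proportional to the sum of its weights. That amounts to one weighted draw followed by uniform ones. The counterexample above applies to it too, but our theorems concern the draws in Algorithm~\ref{alg:rgdbek}.
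\end{remark}

To treat both updates together, let $a_1,\dots,a_d$ be either the columns or the rows of $A$. Let $u_i=a_i/\|a_i\|$, and let $V$ be their span, so $\dim V=\rho$. For $q\in(0,\infty)^d$, put
\[
H_q=\sum_{i=1}^dq_iu_iu_i^\top ,
\]
and let $\mu_q$ and $L_q$ be the smallest and largest eigenvalues of $H_q$ on $V$. Define the \emph{optimally scaled condition number} of the family by $\kappa_*^2=\inf_qL_q/\mu_q$. The choice $q_i=\|a_i\|^2$ shows that $\kappa_*\le\kappa(A)$. Since $q_i\le L_q$ and $\sum_iq_i=\operatorname{tr}H_q$, we have
\begin{equation}\label{eq:q}
\|q\|_1\le\rho L_q,\qquad \|q\|_2\le\sqrt\rho\,L_q .
\end{equation}
We write $\mu,L$ for $\mu_q,L_q$ when $q=(1,\dots,1)$. The orthogonal projector onto the span of the selected vectors is denoted by $P$.

The convergence theorem rests on two lemmas. The first uses the variance calculation for averaged updates \cite{N,MTMN}, the one-draw estimate of \cite{GMMN,St}, and the usual proof of the Kantorovich inequality. As in \cite{XY}, the scaling $q$ appears only in the analysis.

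\begin{lemma}[Block progress lemma]\label{lem:block}
Let $e\in V\setminus\{0\}$, and form a block from $s$ draws with weights $\ip{u_i}{e}^2$. Put $\Delta=\E\|Pe\|^2$ and $\beta=e^\top H_qe$. For every $q$,
\begin{enumerate}[label=\alph*)]
\item $\Delta\ge\beta\big/\big(L_q+\|q\|_2\sqrt{d/s}\big)$,
\item $\Delta\ge2\beta\big/\big(2\sqrt{L_q}+\sqrt\omega\big)^2$ if $s\ge2$, where $\omega=\|q\|_2\sqrt{d/(s-1)}$,
\item $\Delta\ge4L\mu\,\|e\|^2\big/(L+\mu+d/s)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sampling without replacement can be realized by continuing a sequence of independent draws until $s$ distinct indices appear or the positive weights are exhausted. This only enlarges the block. It therefore suffices to treat independent draws $i_1,\dots,i_s$.

Let $r_i=\ip{u_i}{e}$ and $R=\sum_ir_i^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:delta}
\Delta\ge\delta:=\E r_{i_1}^2=\frac1R\sum_ir_i^4\ge\frac Rd .
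\end{equation}
The vectors $g_t=q_{i_t}(R/r_{i_t})u_{i_t}$ are independent and lie in $\range(P)$. They satisfy
\[
\E g_t=H_qe,\qquad \E\|g_t\|^2\le R\|q\|_2^2 .
\]
Let $\bar g$ be their average. Then $\beta=\E\ip{\bar g}{Pe}$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:key}
\beta^2\le\Delta\,\E\|\bar g\|^2\le\Delta\Big(\|H_qe\|^2+\frac{R\|q\|_2^2}{s}\Big).
\end{equation}
We will use twice that $y^2\le By+C^2$, with $B,C\ge0$, implies $y\le B+C$.

For a), insert $\|H_qe\|^2\le L_q\beta$ and $R\le d\Delta$ into \eqref{eq:key}. This gives
\[
(\beta/\Delta)^2\le L_q(\beta/\Delta)+\|q\|_2^2\,d/s,
\]
and a) follows.

For b), let $\bar g$ instead be the average of $g_2,\dots,g_s$. It is independent of $e_1=r_{i_1}u_{i_1}$, and by \eqref{eq:delta} it satisfies $\E\|\bar g\|^2\le\|H_qe\|^2+\omega^2\delta$. Since $e_1$ is the projection of $Pe$ onto $u_{i_1}$, we have $\E\|Pe-e_1\|^2=\Delta-\delta$. Hence
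\begin{align*}
\beta&=\E\ip{\bar g}{e_1}+\E\ip{\bar g}{Pe-e_1}\\
&\le\|H_qe\|\sqrt\delta+\big(\|H_qe\|+\omega\sqrt\delta\big)\sqrt{\Delta-\delta}
\le\sqrt{2L_q\beta\Delta}+\tfrac12\omega\Delta .
\end{align*}
Dividing by $\Delta$ yields $\sqrt{\beta/\Delta}\le\sqrt{2L_q}+\sqrt{\omega/2}$, which is b).

For c), take $q=(1,\dots,1)$ and $\|e\|=1$, so that $R=\beta$. On $V$ we have $(LI-H_q)(H_q-\mu I)\succeq0$, and so $\|H_qe\|^2\le(L+\mu)\beta-L\mu$. Then \eqref{eq:key} gives
\[
\beta^2\le\Delta\big((L+\mu+d/s)\beta-L\mu\big)\le\Delta\,\frac{(L+\mu+d/s)^2\beta^2}{4L\mu}.\qedhere
\]
\end{proof}

The second lemma removes $\nu$. It uses the fact that the row update is a projection step for the system $Ax=b-z_{k+1}$, as in \cite{ZF,Du}, and that this system is consistent.

\begin{lemma}[Tracking lemma]\label{lem:track}
Consider \eqref{eq:update} with $z_0=b$ and $x_0\in\range(A^\top)$, and put $y_k=A^\dagger(b-z_k)$. Suppose that, conditionally on the past, the selection rules satisfy $\E\|Pe\|^2\ge\theta\|e\|^2$
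\begin{itemize}
\item for the columns, with $e=z_k-\rr$ and $\theta=\theta_{\rm col}$,
\item for the rows, with $e=x_k-y_{k+1}$ and $\theta=\theta_{\rm row}$.
\end{itemize}
Let $\gamma=1-\min\{\theta_{\rm col},\theta_{\rm row}\}$. Then, for all $k\ge0$,
\begin{align}
\E\|z_k-\rr\|^2&\le(1-\theta_{\rm col})^k\|z_0-\rr\|^2,\label{eq:a}\\
\E\|x_k-x^\star\|^2&\le\gamma^k\Big(\|x_0\|+(k+1)\frac{\|z_0-\rr\|}{\sigma_{\min}}\Big)^2.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
By induction, $z_k-\rr\in\range(A)$ and $x_k\in\range(A^\top)$. Since $A^\top\rr=0$, the column update is $z_{k+1}-\rr=(I-P)(z_k-\rr)$. Pythagoras' theorem gives \eqref{eq:a}, and also $\|z_{k+1}-z_k\|\le\|z_k-\rr\|$.

Next, $b-z_{k+1}\in\range(A)$, so $b-z_{k+1}=Ay_{k+1}$. The row update therefore reads
\[
x_{k+1}-y_{k+1}=\big(I-(A^{\mathcal J_k})^\dagger A^{\mathcal J_k}\big)(x_k-y_{k+1}).
\]
Let $D_k=(\E\|x_k-y_k\|^2)^{1/2}$ and $Z=\|z_0-\rr\|/\sigma_{\min}$. We have $\|y_{k+1}-y_k\|\le\|z_k-\rr\|/\sigma_{\min}$. The row hypothesis, Minkowski's inequality and \eqref{eq:a} then give
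\[
D_{k+1}\le\sqrt\gamma\,\big(D_k+\gamma^{k/2}Z\big).
\]
As $y_0=0$, it follows that $D_k\le\gamma^{k/2}(\|x_0\|+kZ)$. Finally, $y_k-x^\star=A^\dagger(\rr-z_k)$ has root mean square norm at most $\gamma^{k/2}Z$. Adding the two bounds proves \eqref{eq:b}.
\end{proof}

\begin{theorem}[Convergence of RGDBEK]\label{thm:main}
Let $\theta_{\rm col}$ and $\theta_{\rm row}$ be the largest of the numbers
\[
\theta_1=\frac{1}{\kappa_*^2\big(1+\sqrt{\rho/\eta}\big)},\qquad
\theta_2=\frac{2}{\kappa_*^2\Big(2+\big(\frac{\rho}{\eta-1/\rho}\big)^{1/4}\Big)^2},\qquad
\theta_3=\frac{4L\mu}{(L+\mu+1/\eta)^2},
\]
computed for the columns and for the rows, respectively. The number $\theta_2$ is included only when $\eta\rho>1$. Then, for every $b$, Algorithm~\ref{alg:rgdbek} satisfies
\begin{enumerate}[label=\alph*)]
\item the residual bound \eqref{eq:a},
\item the solution bound \eqref{eq:b}, with $\gamma=1-\min\{\theta_{\rm col},\theta_{\rm row}\}$.
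\end{enumerate}
\end{theorem}

\begin{proof}
The column weights equal $\ip{u_j}{z_k-\rr}^2$. Since $b-z_{k+1}=Ay_{k+1}$, the row weights equal $\ip{u_i}{x_k-y_{k+1}}^2$. Thus Lemma~\ref{lem:block} applies to both steps, the case $e=0$ being trivial. With $s=\lceil\eta d\rceil$ we have $d/s\le1/\eta$. If $\eta\rho>1$, then $d\ge\rho$ also gives $s\ge2$ and $d/(s-1)\le1/(\eta-1/\rho)$. Using \eqref{eq:q} and $\beta\ge\mu_q\|e\|^2$, and optimizing over $q$, the three parts of Lemma~\ref{lem:block} yield $\theta_1,\theta_2,\theta_3$. Now apply Lemma~\ref{lem:track}.
\end{proof}

\begin{remark}
For unit columns, \eqref{eq:claim} states the factor $1-\mu/L$. The factor $1-\theta_3$ is strictly smaller whenever $L-\mu>1/\eta$. It is also asymptotically exact, as the following example shows. Take two unit columns in $\R^2$ at an angle $\vartheta\in(0,\pi/2)$, each repeated $M$ times. Let $\eta\le1/2$, and let $b$ be orthogonal to one of the columns. Only one direction has positive weight at each step, so the iterates seesaw and $\|z_k\|^2=\cos^{2k}\vartheta\,\|b\|^2$. Here $L=M(1+\cos\vartheta)$ and $\mu=M(1-\cos\vartheta)$, so $1-\theta_3\to\cos^2\vartheta$ as $M\to\infty$.
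\end{remark}

\section{Sharpness Results}\label{sec:sharp}
Both constructions below contain many short parallel columns. Their effect on $\kappa(A)$ is bounded, but they absorb most of the draws, because the weights are computed after normalization.

\subsection{The Optimal Per-Iteration Factor}
For independent draws, let $\theta^\star(\kappa,\rho,\eta)$ be the largest $\theta_{\rm col}\in[0,1]$ for which \eqref{eq:a} holds for all $k$, all $b$, and all $A$ of rank $\rho$ with $\kappa(A)\le\kappa$.

\begin{theorem}[Exact leading constant]\label{thm:const}
For fixed $\kappa\ge1$ and $\eta\in(0,1)$,
\[
\lim_{\rho\to\infty}\kappa^2\sqrt{\rho/\eta}\;\theta^\star(\kappa,\rho,\eta)=2 .
\]
\end{theorem}

\begin{proof}
The value $\theta_2$ in Theorem~\ref{thm:main} shows that the lower limit is at least $2$.

For the converse, put $N=\rho-1\ge2$, $\varepsilon=\kappa^{-2}$ and $v=(1,\dots,1)^\top/\sqrt N$. Let
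\begin{equation}\label{eq:B}
B=I_N-(1-\sqrt\varepsilon)vv^\top,\qquad\text{so that}\qquad B^\top B=I_N-(1-\varepsilon)vv^\top .
\end{equation}
Consider a set $S$ of $|S|=xN$ columns of $B$. The vector $B_S^\top v$ has all entries equal to $\sqrt{\varepsilon/N}$. It is an eigenvector of $B_S^\top B_S$ with eigenvalue $1-(1-\varepsilon)x\ge\varepsilon$. Hence the projector $P_S$ onto these columns satisfies
\begin{equation}\label{eq:PS}
\|P_Sv\|^2=\frac{\varepsilon x}{1-(1-\varepsilon)x}\le\varepsilon x+x^2 .
\end{equation}

Regard $\R^N$ as a subspace of $\R^\rho$ with unit normal $f_0$. Let $A$ consist of the columns of $B$ and $M$ copies of $f_0/\sqrt M$. Then $\kappa(A)=\kappa$ and $\rr=0$. Choose $M$ so large that $s=\lceil\eta(M+N)\rceil\le\eta M(1+1/N)$, and set
\[
b=v+\alpha f_0,\qquad \alpha^2=\varepsilon\sqrt{\eta/N}.
\]
The columns of $B$ have squared norm at least $1-1/N$, so their total weight is at most $\varepsilon N/(N-1)$. The copies have total weight $M\alpha^2$. The number $T$ of draws that fall in $B$ is therefore binomial, with mean
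\[
\bar t\le\frac{s\varepsilon N}{(N-1)M\alpha^2}\le\frac{N+1}{N-1}\sqrt{\eta N}.
\]
Since $\E T^2\le\bar t^{\,2}+\bar t$, \eqref{eq:PS} gives
\[
\E\|Pb\|^2\le\alpha^2+\frac{\varepsilon\bar t}{N}+\frac{\bar t^{\,2}+\bar t}{N^2}=2\varepsilon\sqrt{\eta/N}+O(1/N).
\]
As $\|b\|\ge1$, the case $k=1$ of \eqref{eq:a} bounds $\theta^\star$ by the same quantity.
\end{proof}

\subsection{The Long-Run Rate}
One slow step does not rule out faster convergence later. The next construction sustains a seesaw that keeps absorbing the draws. We have not optimized the constants.

\begin{theorem}[Lower bound for all iterations]\label{thm:lower}
Let $\kappa\ge1300$, $\rho\ge4$ and $0<\eta\le1/4$. There are a matrix $A$ of rank $\rho$ with $\kappa(A)\le\kappa$ and a vector $b\ne0$ in its range such that, under either sampling scheme and for all $k\ge0$,
\[
\E\|z_k-\rr\|^2\ge\frac12\Big(1-\frac{4\cdot10^4}{\kappa^2}\sqrt{\frac\eta\rho}\Big)^k\|z_0-\rr\|^2 .
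\]
For the system $A^\top x=0$ started at $x_0=b$, the same inequality holds for $x_k-x^\star$ in place of $z_k-\rr$.
\end{theorem}

\begin{proof}
\textit{Construction.} Put
\[
N=\rho-3,\qquad \varepsilon=\frac9{\kappa^2}\le\frac1{183600},\qquad \phi^2=\frac\varepsilon N,\qquad \alpha^2=60\,\varepsilon\sqrt{\frac\eta N}.
\]
Let $v,h,f_0,f_1,\dots,f_N$ be an orthonormal basis of $\R^\rho$, and let $g=N^{-1/2}\sum_{j=1}^Nf_j$. Define two planes
\[
\Pi_\pm=\operatorname{span}\{\alpha v\pm f_0,\ g\pm h\},
\]
with orthogonal projectors $P_\pm$. In each plane fix three lines through the origin at mutual angles of $60^\circ$. The columns of $A$ are
\begin{itemize}
\item the $N$ \emph{single} columns $f_j+\phi v$, for $1\le j\le N$,
\item $M$ copies of a vector of length $\sqrt{2/(3M)}$ on each of the six lines.
\end{itemize}
The copies contribute $P_++P_-$ to $AA^\top$. The single columns contribute a matrix of norm $1+\varepsilon\le2$. Take $M$ so large that $s=\lceil\eta(6M+N)\rceil$ satisfies
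\begin{equation}\label{eq:M}
M\ge4/\alpha^2,\qquad s\le7\eta M,\qquad 2(7/8)^s\le\alpha^2/2 .
\end{equation}

Write $e=cv+\xi f_0+\zeta h+w$ with $w\in\operatorname{span}\{f_1,\dots,f_N\}$. Then
\[
\|A^\top e\|^2=\|w+\sqrt\varepsilon\,c\,g\|^2+\frac{2(\xi^2+\alpha^2c^2)}{1+\alpha^2}+\zeta^2+\ip gw^2 .
\]
The plane $\operatorname{span}\{g,v\}$ is invariant under $AA^\top$. On it, the trace is at most $3$ and the determinant is at least $\varepsilon$. On its orthogonal complement, the eigenvalues lie in $[1,2]$. Hence all eigenvalues lie in $[\varepsilon/3,3]$, so $\kappa(A)\le\kappa$ and $\rr=0$. The same formula gives
\begin{equation}\label{eq:Ae}
\|A^\top e\|^2\ge\tfrac12\|e-cv\|^2-\varepsilon c^2 .
\end{equation}

\textit{A potential.} Let $\Phi(e)=2\ip ve^2-\|e\|^2$. Put $\Psi(e)=\max\{\Phi(e),0\}$ if $e\perp\Pi_+$ or $e\perp\Pi_-$, and $\Psi(e)=0$ otherwise. We claim that one column step $e^+=(I-P)e$ satisfies
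\begin{equation}\label{eq:drift}
\E\Psi(e^+)\ge(1-34\alpha^2)\Psi(e).
\end{equation}
We may assume that $\Psi(e)>0$. By symmetry and scaling, we may also assume that $e\perp\Pi_+$ and $c=1$. Then $\|e\|^2<2$ and $\xi=-\alpha$, so
\[
\lambda:=\|P_-e\|^2\ge\frac{\ip{\alpha v-f_0}{e}^2}{1+\alpha^2}\ge2\alpha^2 .
\]

\textit{The selected block.} Let $r_j=\ip{f_j+\phi v}{e}$. The $j$th single column has weight at most $r_j^2$, and $\sum_jr_j^2\le4\le M\lambda/2$. The copies in $\Pi_+$ have weight zero. Those in $\Pi_-$ have total weight $3M\lambda/2$. The sum of all weights is thus at most $2M\lambda$.

Two of the lines in $\Pi_-$ make an angle of at most $60^\circ$ with $P_-e$. Each copy on these two lines has weight at least $\lambda/4$. Since $s\le7M/4$, at least $M/4$ of these copies are available at every draw. So the available weight is always at least $M\lambda/16\ge M\alpha^2/8$. In particular, no copy in $\Pi_+$ is selected. By a union bound over the draws, the set $S$ of selected single columns satisfies
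\begin{equation}\label{eq:pi}
\mathbb P(j\in S)\le\frac{8s\,r_j^2}{M\alpha^2}\le\frac{56\,\eta\,r_j^2}{\alpha^2}.
\end{equation}
Until one of the two lines is hit, each draw hits that line with probability at least $1/8$. By \eqref{eq:M}, both are hit except on an event of probability at most $\alpha^2/2$. When both are hit, $e^+\perp\Pi_-$. Since $\Phi(e^+)\le\|e^+\|^2<2$ always, we obtain
\begin{equation}\label{eq:fail}
\E\Psi(e^+)\ge\E\Phi(e^+)-\alpha^2 .
\end{equation}

\textit{The drift.} The vector
\[
v'=v+\alpha f_0-\phi\sum_{j\in S}f_j-\frac{\phi|S|}{\sqrt N}\,h
\]
is orthogonal to $\Pi_-$ and to the single columns in $S$. Therefore $Pv'=0$, and
\[
\|Pv\|^2\le\|v-v'\|^2\le\alpha^2+2\phi^2|S| .
\]
For $j\in S$ we have $r_j=\ip{f_j+\phi v}{Pe}$, and so $\sum_{j\in S}r_j^2\le2\|Pe\|^2$. It follows that
\begin{align*}
\Phi(e^+)&=2\big(1-\ip{Pv}{Pe}\big)^2-\|e\|^2+\|Pe\|^2\\
&\ge\Phi(e)+\|Pe\|^2-4\|Pv\|\|Pe\|\\
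&\ge\Phi(e)+\tfrac12\|Pe\|^2-8\|Pv\|^2\\
&\ge\Phi(e)+\tfrac14\|Pe\|^2-8\alpha^2-\sum_{j\in S}\big(16\phi^2-r_j^2/8\big).
\end{align*}
We have $y(16\phi^2-y/8)\le512\phi^4$ for all $y$. By \eqref{eq:pi}, the expectation of the last sum is therefore at most
\[
N\cdot\frac{56\eta}{\alpha^2}\cdot512\phi^4=\frac{28672}{3600}\,\alpha^2\le8\alpha^2 .
\]
Together with \eqref{eq:fail}, this gives
\begin{equation}\label{eq:last}
\E\Psi(e^+)\ge\Phi(e)+\tfrac14\E\|Pe\|^2-17\alpha^2 .
\end{equation}

If $\Phi(e)\ge1/2$, then \eqref{eq:drift} follows at once. Otherwise $\|e-v\|^2=1-\Phi(e)>1/2$, and \eqref{eq:Ae} gives $\|A^\top e\|^2\ge1/5$. Apply Lemma~\ref{lem:block}a) with $H_q=AA^\top$. Using \eqref{eq:q} and $\rho\le4N$,
\[
\E\|Pe\|^2\ge\frac{1/5}{3\big(1+\sqrt{\rho/\eta}\big)}\ge\frac1{45}\sqrt{\frac\eta N}=\frac{\alpha^2}{2700\,\varepsilon}\ge68\alpha^2 .
\]
Then \eqref{eq:last} gives $\E\Psi(e^+)\ge\Phi(e)$, and \eqref{eq:drift} holds in this case too.

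\textit{Conclusion.} Take $b=v-\alpha f_0$, which is orthogonal to $\Pi_+$. Then $\Psi(b)=1-\alpha^2\ge\|b\|^2/2$. Since $\|e\|^2\ge\Psi(e)$, iterating \eqref{eq:drift} gives
\[
\E\|z_k\|^2\ge\tfrac12(1-34\alpha^2)^k\|b\|^2 .
\]
Finally, $34\alpha^2\le36720\,\kappa^{-2}\sqrt{\eta/\rho}$, which proves the first statement. For $A^\top x=0$, the auxiliary sequence is zero and $x^\star=0$. The row iteration is then exactly the process just analyzed.
\end{proof}

\section{Proposed Algorithm}\label{sec:new}
In the examples above, nearly all draws are spent on redundant vectors. To detect redundancy, we run inexpensive Kaczmarz steps while the block is being assembled. Probability then moves to the equations that these steps leave unsatisfied. Multiplicative reweighting of violated constraints is due to Clarkson~\cite{C}. We use a continuous form of it with a number of stages fixed in advance.

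Algorithm~\ref{alg:select} selects a block for a consistent system $\ip{u_i}{x}=\hat b_i$, $1\le i\le d$. The \textit{Reweighted Double Block Extended Kaczmarz (RWDBEK)} algorithm is Algorithm~\ref{alg:rgdbek} with this selection rule. The rule is applied first to $A^\top z=0$ at $z_k$, and then to $Ax=b-z_{k+1}$ at $x_k$. Each system is normalized and may have its own parameters $\ell,t$.

\begin{algorithm}[ht]
\caption{Reweighted Block Selection}\label{alg:select}
\begin{algorithmic}[1]
\State \textbf{Input:} equations $\ip{u_i}{x}=\hat b_i$, current point $x$, integers $\ell,t\ge1$
\State $\tilde x=x$, $\mathcal B=\emptyset$, $p^1=(1/d,\dots,1/d)$
\For{$j=1,\dots,\ell$}
\For{$t$ steps}
\State Record $\tilde x$, draw $i$ from $p^j$, and add $i$ to $\mathcal B$
\State $\tilde x\gets\tilde x-(\ip{u_i}{\tilde x}-\hat b_i)u_i$
\EndFor
\State Let $\bar x_j$ be the mean of the $t$ points recorded in this stage
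\State $r_{ij}=\ip{u_i}{\bar x_j}-\hat b_i$ for all $i$, and $c_j=\sum_ip_i^jr_{ij}^2$
\State $X_{ij}=r_{ij}^2/c_j$ (or $1$ if $c_j=0$), and $p_i^{j+1}=p_i^j(1+X_{ij})/2$
\EndFor
\State \textbf{Output:} the block $\mathcal B$, of size at most $s=\ell t$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The last reweighting is used only in the analysis. A selection therefore costs $s$ single-equation steps and $\ell-1$ full residual evaluations. For $\ell=2$ it needs one residual evaluation, as RGDBEK does.
\end{remark}

\begin{lemma}[Reweighting lemma]\label{lem:rw}
Let $e\in V$ be the difference between $x$ and a solution of the system. Let $P$ belong to the block produced by Algorithm~\ref{alg:select}, and put $e^+=(I-P)e$. For every $q$,
\begin{enumerate}[label=\alph*)]
\item $\mu_q\,\E\|e^+\|^2\le2d^{1/\ell}\big(L_q+\|q\|_1/s\big)\,\E\|Pe\|^2$,
\item $\mu_q\,\E\|e^+\|^2\le4\big(L_q+\sqrt d\,\|q\|_2/s\big)\,\E\|Pe\|^2$ if $\ell=2$.
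\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_0=e,w_1,\dots,w_s$ be the successive errors of $\tilde x$, and let $\bar w_j$ be the error of $\bar x_j$. Each of these vectors lies in $e+\range(P)$ and has norm at most $\|e\|$. The point of $e+\range(P)$ nearest the origin is $e^+$. Hence $\|w_s\|\ge\|e^+\|$, and
\[
\|\bar w_j-e^+\|^2=\|\bar w_j\|^2-\|e^+\|^2\le\|Pe\|^2 .
\]
With $\delta_{ij}=\ip{u_i}{\bar w_j-e^+}$, we thus have
\begin{equation}\label{eq:dev}
\ip{u_i}{e^+}=r_{ij}-\delta_{ij},\qquad \sum_iq_i\delta_{ij}^2\le L_q\|Pe\|^2 .
\end{equation}

If $w_\tau$ is recorded in stage $j$, the conditional expectation of $\|w_\tau\|^2-\|w_{\tau+1}\|^2$ is $\sum_ip_i^j\ip{u_i}{w_\tau}^2$. By convexity, $c_j$ is at most the mean of these $t$ quantities. Summing over the stages, $\bar c=\ell^{-1}\sum_jc_j$ satisfies
\begin{equation}\label{eq:cbar}
\E\bar c\le\frac1s\,\E\big(\|e\|^2-\|w_s\|^2\big)\le\frac1s\,\E\|Pe\|^2 .
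\end{equation}

Every $p^j$ is a strictly positive probability vector. Consequently $r_{ij}^2=X_{ij}c_j$, including when $c_j=0$. The reweighting rule gives
\begin{equation}\label{eq:prod}
\prod_{j=1}^\ell(1+X_{ij})=2^\ell d\,p_i^{\ell+1}\le2^\ell d .
\end{equation}

For a), \eqref{eq:dev} and Cauchy--Schwarz give, for each $j$,
\[
\ip{u_i}{e^+}^2\le\big(\sqrt{X_{ij}c_j}+|\delta_{ij}|\big)^2\le(1+X_{ij})(c_j+\delta_{ij}^2).
\]
Take the geometric mean over $j$. By \eqref{eq:prod} and the arithmetic--geometric mean inequality,
\[
\ip{u_i}{e^+}^2\le2d^{1/\ell}\Big(\bar c+\frac1\ell\sum_j\delta_{ij}^2\Big).
\]
Multiply by $q_i$ and sum over $i$. Since $e^+\in V$, \eqref{eq:dev} gives
\[
\mu_q\|e^+\|^2\le2d^{1/\ell}\big(\|q\|_1\bar c+L_q\|Pe\|^2\big).
\]
Taking expectations and using \eqref{eq:cbar} proves a).

For b), \eqref{eq:prod} gives
\[
\min\{r_{i1}^2,r_{i2}^2\}\le\sqrt{X_{i1}X_{i2}\,c_1c_2}\le2\sqrt{d\,p_i^{\ell+1}}\;\bar c .
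\]
Using \eqref{eq:dev} for the stage that attains the minimum, we get
\[
\ip{u_i}{e^+}^2\le4\sqrt{d\,p_i^{\ell+1}}\;\bar c+2(\delta_{i1}^2+\delta_{i2}^2).
\]
Multiply by $q_i$ and sum, noting that $\sum_iq_i(p_i^{\ell+1})^{1/2}\le\|q\|_2$. Then \eqref{eq:dev} and \eqref{eq:cbar} prove b).
\end{proof}

\begin{theorem}[Convergence of RWDBEK]\label{thm:new}
RWDBEK satisfies \eqref{eq:a} and \eqref{eq:b} with $\theta_{\rm col}$ and $\theta_{\rm row}$ equal to $1/(1+K)$. Here $K$ is computed for the respective family, with $s=\ell t$, and may be taken as
\begin{enumerate}[label=\alph*)]
\item $K=4\kappa_*^2\big(1+\sqrt{d\rho}/s\big)$ if $\ell=2$,
\item $\displaystyle K=4\inf_q\frac{L_q+\|q\|_1/s}{\mu_q}\le4\kappa_*^2\Big(1+\frac\rho s\Big)$ if $\ell\ge\log_2d$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\ell\ge\log_2d$, then $d^{1/\ell}\le2$. In both cases, Lemma~\ref{lem:rw} and \eqref{eq:q} give $\E\|e^+\|^2\le K\,\E\|Pe\|^2$. Hence
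\[
\|e\|^2=\E\|e^+\|^2+\E\|Pe\|^2\le(1+K)\,\E\|Pe\|^2,
\]
and Lemma~\ref{lem:track} applies.
\end{proof}

Table~\ref{tab} compares the guarantees for one family. Its first two lines follow from \cite{SV}, because projecting onto a block is at least as effective as the $s$ corresponding Kaczmarz steps, and because $\mu\ge\kappa_*^{-2}$. The third follows from the comparison with fixed probabilities in \cite{GMMN}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Selection rule & Iterations & Residual evaluations per block\\\hline
Uniform & $1+\kappa_*^2\,d/s$ & $0$\\
Squared norms & $1+\kappa(A)^2\rho/s$ & $0$\\
Maximum distance ($s=1$) & $\kappa_*^2\,\rho$ & $1$\\
RGDBEK (Lemma~\ref{lem:block}) & $\kappa_*^2\big(1+\sqrt{d\rho/s}\big)$ & $1$\\
RWDBEK, $\ell=2$ & $\kappa_*^2\big(1+\sqrt{d\rho}/s\big)$ & $1$\\
RWDBEK, $\ell=\lceil\log_2d\rceil$ & $\kappa_*^2(1+\rho/s)$ & $\ell-1$\\\hline
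\end{tabular}
\caption{Iterations that suffice, up to absolute constants, to halve the mean squared error.}\label{tab}
\end{table}

If $\ell\ge\log_2d$ and $s\ge\|A\|_F^2/\|A\|^2$, part b) gives $\theta\ge1/(9\kappa(A)^2)$. This is the rate stated in \eqref{eq:claim}, up to a constant, and the same holds with any rescaling of the family in place of $A$. If an optimal $q$ were known, sampling proportionally to it would give the factor $(1-\mu_q/\|q\|_1)^s$, but finding it means solving a semidefinite program \cite{DSP}. For $s\le\|q\|_1/L_q$, RWDBEK attains the rate $s\mu_q/\|q\|_1$ up to a constant without knowing $q$.

\begin{remark}
For $s\le\rho/2$, no selection rule for \eqref{eq:update} can improve the worst-case order $\kappa^2\rho/s$. Take $A=B$ from \eqref{eq:B} with $N=\rho$, and take $b=v$. By \eqref{eq:PS}, every block has $\|Pv\|^2\le2s/(\kappa^2\rho)$. For $\Phi(e)=2\ip ve^2-\|e\|^2$ and $\|e\|\le1$,
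\[
\Phi(e^+)-\Phi(e)\ge\|Pe\|^2-4\|Pv\|\|Pe\|\ge-4\|Pv\|^2 .
\]
Hence $\|z_k\|^2\ge\Phi(z_k)\ge1-8ks/(\kappa^2\rho)$. This estimate is an instance of Gao's union bound for products of projections \cite{G}.
\end{remark}

\section{Conclusions}\label{sec:end}
The worst-case iteration count of RGDBEK grows like $\kappa^2\sqrt{\rho/\eta}$ rather than $\kappa^2$. The upper bound holds for every matrix without zero rows or columns and needs no hypothesis on the blocks. For independent draws, the per-iteration factor is determined with its leading constant as $\rho\to\infty$. The long-run rate is determined up to an absolute constant when $\kappa\ge1300$, $\rho\ge4$ and $\eta\le1/4$. Reweighting during the selection makes the guaranteed speedup linear in the block size, up to the rank, and retains the optimally scaled condition number.

Our results concern exact block solves, and we report no numerical experiments. It remains to find the exact long-run constant, to treat inexact and distributed updates, and to decide whether Theorem~\ref{thm:new}b) can be achieved with fewer residual evaluations.

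\begin{thebibliography}{99}
\bibitem{BW} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.} 40, 2018.
\bibitem{C} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{DSP} L. Dai, M. Soltanalian, and K. Pelckmans. On the randomized Kaczmarz algorithm. \emph{IEEE Signal Process. Lett.} 21, 2014.
\bibitem{DNRY} M. Derezi\'nski, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.
\bibitem{Du} K. Du. Refined upper bounds for the convergence of the randomized extended Kaczmarz and Gauss--Seidel algorithms. arXiv:1801.03250.
\bibitem{G} J. Gao. Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A} 92, 2015.
\bibitem{GHL} G. Goldshlager, J. Hu, and L. Lin. Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882.
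\bibitem{GMMN} R. Gower, D. Molitor, J. Moorman, and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604.
\bibitem{K} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A} 35, 1937.
\bibitem{MT} J. Mabiala and L. Tondji. A tensor greedy double-block extended Kaczmarz method for inconsistent tensor linear systems under the t-product. arXiv:2608.21705.
\bibitem{MTMN} J. D. Moorman, T. K. Tu, D. Molitor, and D. Needell. Randomized Kaczmarz with averaging. arXiv:2002.04126.
\bibitem{N} I. Necoara. Faster randomized block Kaczmarz algorithms. arXiv:1902.09946.
\bibitem{NZZ} D. Needell, R. Zhao, and A. Zouzias. Randomized block Kaczmarz method with projection for solving least squares. arXiv:1403.4192.
\bibitem{PB} A. Panchal and R. Behera. RGDBEK: Randomized greedy double block extended Kaczmarz algorithm with hybrid parallel implementation and applications. arXiv:2509.19267.
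\bibitem{St} S. Steinerberger. A weighted randomized Kaczmarz method for solving linear systems. arXiv:2007.02910.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{XY} D.-Y. Xie and X. Yang. On randomized batch-sampling coordinate descent methods for solving linear least-squares problems. arXiv:2610.04685.
\bibitem{ZF} A. Zouzias and N. M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.
\end{thebibliography}

\end{document}
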